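\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[numbers]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Sx}{\Sigma_x}
\newcommand{\Su}{\Sigma_\upsilon}
\newcommand{\gD}{\nabla_{\!D}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Egen}{E_{\mathrm{gen}}}
\newcommand{\Eadv}{E_{\mathrm{adv}}}
\newcommand{\Ebnd}{E_{\mathrm{bnd}}}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\erf}{erf}
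\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dv}{div}

\title{The Block Feature Model Is Universal for Adversarial Robustness:\\ Dimension Reduction and Trade-Offs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Block Feature Model (BFM) describes adversarial robustness through independent Gaussian features, each with its own vulnerability. It was introduced as a solvable example with a linear teacher and a linear student. We show that, with nonlinear teachers allowed, a BFM of bounded size is the general case. We consider Gaussian data, ellipsoidal attacks and \emph{arbitrary} labels, and study the optimal trade-off between generalisation and adversarial error over \emph{all} classifiers. First, if the attack budget is at least a fixed fraction of the standard deviation in every direction, every task maps approximately onto a BFM whose number of features does not depend on the dimension. The map contracts attacks and preserves the trade-off. Second, without any such condition, restricting a task to a random $m$-dimensional surface, drawn without looking at the labels, changes the expected trade-off by at most $Cm^{-1/8}$, where $C$ is an absolute constant. The optimal trade-off can therefore be estimated from a number of label queries that is independent of the dimension. We prove that this is impossible for $\ell_\infty$ attacks. Finally, we determine the exact high-dimensional limit of the trade-off when the teacher is a wide random network. It is that of a linear BFM whose attack spectrum is a compound of the input spectrum.
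\end{abstract}

\section{INTRODUCTION}

A common explanation of adversarial examples is that data contain features which predict the label but are easy to manipulate \citep{tsipras,ilyas}. A robust classifier has to give up these features, and it pays in accuracy.

Tanner, Vilucchio, Loureiro and Krzakala \citep{tanner} turned this explanation into a solvable model. In their Block Feature Model the features are independent Gaussian coordinates, and the attacker moves them inside an ellipsoid aligned with the coordinates. They computed the high-dimensional errors of adversarial training, and traced the trade-off between accuracy and robustness to the coexistence of features of different vulnerability.

In that analysis the teacher and the student are linear, and the features are part of the definition of the model. A general task comes with no list of features. Its labels may depend on all $d$ coordinates in an arbitrary way, and its best robust classifier solves a nonlocal isoperimetric problem in $\RR^d$. It is not clear that such a task has anything like robust features, or that a small model can describe its trade-off.

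We prove that both statements hold for Gaussian data and ellipsoidal attacks. We make four \textbf{main contributions}.
\begin{itemize}[noitemsep,leftmargin=1em]
\item We show that every task has robust features. They are nonlinear, approximately independent and Gaussian, and their number is bounded independently of $d$. Together with one fully attackable feature they form a BFM with the trade-off of the original task (Theorem~\ref{thm:features}).
\item We give an explicit reduction with a polynomial rate. The restriction of any task to a random surface of dimension $O(\delta^{-8})$ reproduces its trade-off within $\delta$, uniformly over the dimension, the labels, the data geometry and the attack geometry (Theorem~\ref{thm:restriction}).
\item We obtain the exact limit of the optimal trade-off for wide random network teachers, and the best trade-off that any learning algorithm can reach from $d^k\ll n\ll d^{k+1}$ samples (Theorem~\ref{thm:network} and Proposition~\ref{prop:learning}).
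\item We show that the optimal trade-off of any task can be estimated from a dimension-free number of random label queries, whereas $\ell_\infty$ attacks require a power of $d$ (Theorem~\ref{thm:queries} and Proposition~\ref{prop:cube}).
\end{itemize}
Section~\ref{sec:setting} defines the problem and Section~\ref{sec:main} states the two reductions. Section~\ref{sec:network} treats random networks and Section~\ref{sec:extra} treats estimation. All proofs are in the Supplementary Materials.

\subsection*{Related works}

\paragraph{Adversarial trade-offs ---}
The splitting of the adversarial error into a generalisation and a boundary term is from \citep{zhang}. The optimal adversarial error is an optimal transport cost between the two classes \citep{bhagoji,pydi}, and it is known explicitly for mixtures of two Gaussians \citep{bhagoji,dobriban}. For small budgets, \citep{morris} bounds the distance between the robust and the standard Bayes classifiers. Robust classifiers can be learned agnostically under Gaussian data in a time whose exponent in $d$ depends on the accuracy \citep{lange}. The closest dimension reduction is due to Mousavi-Hosseini, Javanmard and Erdogdu \citep{mousavi}. For the squared loss and Euclidean attacks, they show that if the labels depend on a few coordinates that are independent of the others, then so does an optimal robust predictor. Our averaging step is an approximate version of their conditional expectation argument. We assume no low-dimensional structure.

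\paragraph{Exact asymptotics ---}
Sharp results are available for adversarially trained linear models \citep{javanmard,taheri,tanner,vilucchio} and random features \citep{hassani}. They describe a given estimator, whereas we describe the optimum over all classifiers. Work on adversarial examples for random networks, such as \citep{montanari}, attacks the network itself and does not consider the best classifier for its labels. Labels that are functions of finitely many approximately Gaussian Wiener chaoses are a modelling assumption in the non-adversarial study \citep{wen}.

\paragraph{Dimension reduction in Gaussian space ---}
The decomposition of a Gaussian polynomial into approximately Gaussian pieces is due to De and Servedio \citep{deservedio}; see also \citep{kane,herry}. De, Mossel and Neeman \citep{dmn} used it to reduce the dimension in noise stability problems, and Ghazi, Kamath and Raghavendra \citep{gkr} achieved such a reduction by a random substitution of variables. These are the precedents for our two reductions. They preserve averages over correlated pairs of points. We must preserve a worst case over perturbations, and must also rule out new classifiers in the reduced task. Gaussian surface area can be tested with a dimension-free number of queries \citep{know,neeman}; it governs the boundary error of a given classifier at infinitesimal budget. Estimating an optimum from a random substructure is an idea from graph property testing \citep{ggr}. Our passage from gradient bounds to robustness is a quantitative form of the Sobolev-to-Lipschitz property \citep{agsduke}, and it rests on displacement convexity \citep{mccann,ags}.

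\section{SETTING SPECIFICATION}\label{sec:setting}

A \emph{task} consists of covariates $x\sim\cN(0,\Sx)$ in $\RR^d$, labels $y\in\{-1,+1\}$, and an \emph{attack matrix} $\Su$. Both matrices are positive definite, and they need not commute. The \emph{teacher} $\eta(x)=\EE[y\mid x]$ is any Borel function with values in $[-1,1]$. The Bayes prediction is $b(x)=\sign\eta(x)$, with $\sign 0=1$.

For a Borel classifier $c:\RR^d\to\{-1,+1\}$ and a budget $\eps>0$, the generalisation and adversarial errors are
\[
\Egen(c)=\PP\big(c(x)\ne y\big),\qquad
\Eadv(c)=\PP\big(c(x+\upsilon)\ne y\text{ for some }\|\upsilon\|_{\Su^{-1}}\le\eps\big),
\]
where $\|\upsilon\|_{A}^2=\upsilon^\top A\upsilon$. The boundary error is $\Ebnd=\Eadv-\Egen$.

\subsection{The Optimal Trade-Off}

For $\lambda\in[0,1]$ we call $\Egen+\lambda\Ebnd=(1-\lambda)\Egen+\lambda\Eadv$ the \emph{risk}. The \emph{trade-off function} of the task is
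\begin{equation}\label{eq:R}
\cR(\lambda,\eps)=\inf_c\,\big\{\Egen(c)+\lambda\Ebnd(c)\big\},
\end{equation}
where the infimum runs over all classifiers. At $\lambda=0$ it is the Bayes error, and at $\lambda=1$ it is the optimal adversarial error. As $\lambda$ varies it determines the convex envelope of the Pareto front of $(\Egen,\Eadv)$.

A linear change of variables gives $\Sx=I$ and $\Su=D=\diag(D_1,\dots,D_d)$. We call these \emph{normal coordinates}. The $D_i$ are the eigenvalues of $\Sx^{-1}\Su$, and we call them \emph{vulnerabilities}.

\subsection{Block Feature Models}

A \emph{BFM with $k$ features} is a task with covariates $z\sim\cN(0,I_k)$, attack matrix $\Upsilon=\diag(\Upsilon_1,\dots,\Upsilon_k)$ and any teacher. Features of equal vulnerability form a block. We sometimes add an independent \emph{fragile} feature $z_0\sim\cN(0,1)$, which the attacker may change at no cost.

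The BFM is \emph{linear} with link $\pi$ if its teacher is $\pi(\theta\cdot z)$. Its \emph{spectrum} is then the measure $\sum_j\theta_j^2\,\delta_{\Upsilon_j}$, which records how much signal sits at each vulnerability. The model of \citep{tanner} is a linear BFM, mostly studied with the probit link $\pi_\sigma(s)=\erf(s/(\sqrt2\sigma))$.

In normal coordinates every task is a BFM with $d$ features. Moreover the functions $\cR(\cdot,\eps)$ form a totally bounded set, so the mere existence of a small model with nearly the same values is trivial. The content of the next section lies in the maps that relate the small model to the task.

\section{MAIN TECHNICAL RESULTS: UNIVERSALITY}\label{sec:main}

The first result maps a task onto a BFM of bounded size.

\begin{theorem}[Robust features]\label{thm:features}
For all $\delta,r>0$ there is $N=N(\delta,r)$ with the following property. Take any task, in any dimension, and any budget with $\eps^2\Su\succeq r\Sx$. Then there are a BFM $\cB$, with $k\le N$ features $z$, one fragile feature $z_0$ and teacher $\eta_\cB$, and a map $F:\RR^d\to\RR^k$ such that:
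\begin{enumerate}[label=(\roman*),noitemsep]
\item $\|F(x)-F(x')\|_{\Upsilon^{-1}}\le\|x-x'\|_{\Su^{-1}}$ for all $x,x'$.
\item The two models can be coupled so that $|F(x)-z|+|\eta(x)-\eta_\cB(z,z_0)|\le\delta$ with probability at least $1-\delta$. With the same probability, $F(x)$ is within $\delta$ of a polynomial map of degree at most $N$.
\item For every $\lambda\in[0,1]$ we have $|\cR(\lambda,\eps)-\cR_\cB(\lambda,\eps)|\le\delta$, and some classifier that depends only on $F(x)$ and $b(x)$ has risk at most $\cR(\lambda,\eps)+\delta$.
\end{enumerate}
\end{theorem}

By (i), every attack on $x$ induces an admissible attack on the features, so robustness certificates in $\cB$ are valid in the original task. By (iii), the rest of the input is of no further help. The near-optimal classifier follows the robust features where they are decisive and makes the Bayes prediction elsewhere. No upper bound on the vulnerabilities is needed, so power-law data under Euclidean attacks are covered.

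The proof is by compactness and gives no explicit value of $N$. The second result is explicit, and it needs no condition on the vulnerabilities. It maps a small model into the task.

Let $X:\RR^m\to\RR^d$ be the smooth centred Gaussian field with covariance
\begin{equation}\label{eq:field}
\EE\big[X(z)X(z')^\top\big]=\Sx\exp\Big(-\tfrac12|z-z'|^2\,\Sx^{-1}\Su\Big).
\end{equation}
For $\psi>0$, the \emph{restricted task} has covariates $z\sim\cN(0,\psi I_m)$, attack matrix $I_m/m$ and teacher $\eta\circ X$. In normal coordinates it is a BFM with a single block of $m$ features. We write $\cR_X$ for its trade-off function.

\begin{theorem}[Random restriction]\label{thm:restriction}
There is an absolute constant $C$ such that, for every task and all $m\ge1$, $\lambda\in[0,1]$, $\eps>0$ and $\psi\ge\eps^2$,
\[
\big|\EE\,\cR_X(\lambda,\eps)-\cR(\lambda,\eps)\big|\le C\,m^{-1/8}.
\]
If in addition $\psi\Su\succeq\Sx$, then $\EE\,|\cR_X(\lambda,\eps)-\cR(\lambda,\eps)|\le C\,m^{-1/8}$.
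\end{theorem}

The map $X$ does not preserve attacks. To first order, a perturbation of $z$ with full budget moves $X(z)$ by about $\eps\sqrt{d/m}$ in the attack norm, far beyond the original budget. However, only a part of size about $\eps$ can be aligned with a given gradient, and the remainder acts as weak noise. This suggests why good classifiers stay good after restriction. The harder direction is that a classifier tailored to the surface cannot do better. We prove it by averaging such classifiers over all surfaces through a point, and rounding the average to a robust classifier on $\RR^d$.

\section{TRADE-OFFS FOR RANDOM NETWORK TEACHERS}\label{sec:network}

We now identify the limiting BFM for a standard family of nonlinear teachers. Let $f_0$ be the centred Gaussian process with covariance
\[
\EE[f_0(x)f_0(x')]=\Psi\Big(\frac{x^\top\Sigma_\theta x'}{\|x\|_{\Sigma_\theta}\|x'\|_{\Sigma_\theta}}\Big),\qquad
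\Psi(s)=\sum_{l\ge1}c_ls^l,
\]
where $\Sigma_\theta\succ0$, $c_l\ge0$ and $0<\Psi(1)<\infty$. Up to an additive random constant, this is the law of an infinitely wide random network of any depth on normalised inputs \citep{daniely}. The teacher is $\eta=\pi\circ f_0$, where the link $\pi:\RR\to[-1,1]$ is Borel and continuous almost everywhere.

\textbf{Assumptions} Let $\Theta$ be the matrix of the form $\Sigma_\theta$ in normal coordinates, scaled to have trace one. We assume that, as $d\to\infty$, $\|\Theta\|_{\mathrm{op}}\to0$ and $\sum_i\Theta_{ii}\,\delta_{D_i}$ converges weakly to a probability measure $\nu$ on $(0,\infty)$. Thus $\nu$ is the limiting spectrum of a random linear teacher.

\begin{theorem}\label{thm:network}
For every finite nonzero measure $\mu$ on $(0,\infty)$ there is a function $\cR_{\mu,\pi}$ which is the pointwise limit of the trade-off functions of any sequence of linear BFMs with link $\pi$ whose spectra converge weakly to $\mu$. For the random network teacher and all $\lambda,\eps$,
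\[
\cR(\lambda,\eps)\longrightarrow\cR_{\mu,\pi}(\lambda,\eps)\quad\text{in probability},\qquad\text{where}\quad\mu=\sum_{l\ge1}c_l\,\nu^{*l}
\]
and $\nu^{*l}$ is the $l$-fold convolution of $\nu$.
\end{theorem}

The data model of \citep{tanner}, with its linear teacher, is therefore exact for these networks. The network only changes the spectrum: the vulnerability of a feature of degree $l$ is a sum of $l$ independent input vulnerabilities. If $\Sx=\Su$, then $\mu=\sum_lc_l\delta_l$, so several feature types appear even though the input has a single block.

\subsection{A Closed Form}

Take $\Sx=\Su$, $\Psi(s)=s^l$ and noiseless labels. The optimal adversarial error then converges to
\[
\Phi\big(2\eps\sqrt l\,\big)-\tfrac12,
\]
where $\Phi$ is the standard normal distribution function. Indeed, the limit is the task $y=\sign z$ on the line with attack radius $a=\eps\sqrt l$. If one class has no robustly correct point, the error is at least $1/2$. Otherwise the robustly correct points of the two classes leave a gap of length $2a$ whose closure contains the origin. Such a gap has mass at least $\Phi(2a)-1/2$, and the threshold at $a$ attains this value.

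\subsection{The Large Sample Complexity Regime}

Suppose now that the teacher is unknown and must be learned from $n$ independent samples. The learner knows the three matrices, $\Psi$ and the link.

\begin{proposition}\label{prop:learning}
Let $\pi=\pi_\sigma$ with $\sigma>0$, and let $\|\Theta\|_{\mathrm{op}}=O(1/d)$. Suppose that $d^k\ll n\ll d^{k+1}$ and $c_1+\dots+c_k>0$. Then the smallest expected risk over all learning algorithms converges to $\cR_{\mu_k,\pi_{\sigma_k}}(\lambda,\eps)$, where
\[
\mu_k=\sum_{l\le k}c_l\,\nu^{*l},\qquad\sigma_k^2=\sigma^2+\sum_{l>k}c_l .
\]
\end{proposition}

Each further power of $d$ in the sample size reveals the features of one more degree, and the mean vulnerability of these features is proportional to their degree.

\section{ADDITIONAL EXPLORATIONS}\label{sec:extra}

\paragraph{Measuring the trade-off with random queries}
A \emph{label query} at $x$ returns a fresh label with mean $\eta(x)$. Theorem~\ref{thm:restriction} implies that the optimal worst-case performance is determined by the labels of boundedly many correlated random points.

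\begin{theorem}\label{thm:queries}
Given $\Sx$, $\Su$, $\eps$ and $\delta\in(0,1/2)$, one can estimate $\cR(\lambda,\eps)$ within $\delta$, for all $\lambda$ at once and with probability at least $1-\delta$, from $\exp(C\delta^{-8}\log(1/\delta))$ non-adaptive label queries. The constant $C$ is absolute, and each query point has law $\cN(0,\Sx)$.
\end{theorem}

\paragraph{The role of the attack geometry}
The restriction to ellipsoids cannot be dropped from this result.

\begin{proposition}\label{prop:cube}
Let $\Sx=I$ and replace the attack set by $\{\|\upsilon\|_\infty\le\eps/\sqrt d\}$. There are constants $\eps,\delta>0$ such that estimating the optimal adversarial error of an arbitrary teacher within $\delta$, with probability $2/3$, requires $\Omega(d^{1/6}/\sqrt{\log d})$ label queries, even if they are adaptive.
\end{proposition}

\paragraph{Open questions}
We do not claim that the exponent $1/8$ is optimal, and we do not know whether a number of queries polynomial in $1/\delta$ suffices. Both reductions use the Gaussian law of the data, and their extension to other distributions is open.

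\begin{thebibliography}{99}\small
\bibitem{tsipras} D.~Tsipras, S.~Santurkar, L.~Engstrom, A.~Turner, A.~Madry. Robustness may be at odds with accuracy. \emph{ICLR}, 2019.
\bibitem{ilyas} A.~Ilyas, S.~Santurkar, D.~Tsipras, L.~Engstrom, B.~Tran, A.~Madry. Adversarial examples are not bugs, they are features. \emph{NeurIPS}, 2019.
\bibitem{tanner} K.~Tanner, M.~Vilucchio, B.~Loureiro, F.~Krzakala. A high dimensional statistical model for adversarial training: geometry and trade-offs. arXiv:2402.05674, 2024.
\bibitem{zhang} H.~Zhang, Y.~Yu, J.~Jiao, E.~Xing, L.~El Ghaoui, M.~Jordan. Theoretically principled trade-off between robustness and accuracy. \emph{ICML}, 2019.
\bibitem{bhagoji} A.~N.~Bhagoji, D.~Cullina, P.~Mittal. Lower bounds on adversarial robustness from optimal transport. \emph{NeurIPS}, 2019.
\bibitem{pydi} M.~S.~Pydi, V.~Jog. Adversarial risk via optimal transport and optimal couplings. \emph{ICML}, 2020.
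\bibitem{dobriban} E.~Dobriban, H.~Hassani, D.~Hong, A.~Robey. Provable tradeoffs in adversarially robust classification. arXiv:2006.05161, 2020.
\bibitem{morris} R.~Morris, R.~Murray, K.~Stinson. On the tradeoff between robustness and geometric accuracy in adversarial training. arXiv:2610.22955, 2026.
\bibitem{lange} J.~Lange, C.~Marcussen, A.~Vasilyan. Geometrically constrained learning I: agnostically learning adversarially robust classifiers. arXiv:2611.27852, 2026.
\bibitem{mousavi} A.~Mousavi-Hosseini, A.~Javanmard, M.~A.~Erdogdu. Robust feature learning for multi-index models in high dimensions. arXiv:2410.16449, 2024.
\bibitem{javanmard} A.~Javanmard, M.~Soltanolkotabi, H.~Hassani. Precise tradeoffs in adversarial training for linear regression. \emph{COLT}, 2020.
\bibitem{taheri} H.~Taheri, R.~Pedarsani, C.~Thrampoulidis. Asymptotic behavior of adversarial training in binary classification. arXiv:2010.13275, 2020.
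\bibitem{vilucchio} M.~Vilucchio, N.~Tsilivis, B.~Loureiro, J.~Kempe. On the geometry of regularization in adversarial training: high-dimensional asymptotics and generalization bounds. arXiv:2410.16073, 2024.
\bibitem{hassani} H.~Hassani, A.~Javanmard. The curse of overparametrization in adversarial training: precise analysis of robust generalization for random features regression. \emph{Ann. Statist.}, 2024.
\bibitem{montanari} A.~Montanari, Y.~Wu. Adversarial examples in random neural networks with general activations. \emph{Math. Stat. Learn.}, 2023.
\bibitem{wen} G.~G.~Wen, H.~Hu, Y.~M.~Lu, Z.~Fan, T.~Misiakiewicz. When does Gaussian equivalence fail and how to fix it: non-universal behavior of random features with quadratic scaling. arXiv:2512.03325, 2025.
\bibitem{deservedio} A.~De, R.~Servedio. Efficient deterministic approximate counting for low-degree polynomial threshold functions. \emph{STOC}, 2014.
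\bibitem{kane} D.~Kane. A structure theorem for poorly anticoncentrated Gaussian chaoses and applications to the study of polynomial threshold functions. \emph{FOCS}, 2012.
\bibitem{herry} R.~Herry, D.~Malicet, G.~Poly. Limit distributions for polynomials with independent and identically distributed entries. Preprint, 2024.
\bibitem{dmn} A.~De, E.~Mossel, J.~Neeman. Noise stability is computable and approximately low-dimensional. \emph{CCC}, 2017.
\bibitem{gkr} B.~Ghazi, P.~Kamath, P.~Raghavendra. Dimension reduction for polynomials over Gaussian space and applications. \emph{CCC}, 2018.
\bibitem{know} P.~Kothari, A.~Nayyeri, R.~O'Donnell, C.~Wu. Testing surface area. \emph{SODA}, 2014.
\bibitem{neeman} J.~Neeman. Testing surface area with arbitrary accuracy. \emph{STOC}, 2014.
\bibitem{ggr} O.~Goldreich, S.~Goldwasser, D.~Ron. Property testing and its connection to learning and approximation. \emph{J. ACM}, 1998.
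\bibitem{agsduke} L.~Ambrosio, N.~Gigli, G.~Savar\'e. Metric measure spaces with Riemannian Ricci curvature bounded from below. \emph{Duke Math. J.}, 2014.
\bibitem{mccann} R.~J.~McCann. A convexity principle for interacting gases. \emph{Adv. Math.}, 1997.
\bibitem{ags} L.~Ambrosio, N.~Gigli, G.~Savar\'e. \emph{Gradient Flows in Metric Spaces and in the Space of Probability Measures}. 2nd ed., Birkh\"auser, 2008.
\bibitem{daniely} A.~Daniely, R.~Frostig, Y.~Singer. Toward deeper understanding of neural networks: the power of initialization and a dual view on expressivity. \emph{NeurIPS}, 2016.
\bibitem{strassen} V.~Strassen. The existence of probability measures with given marginals. \emph{Ann. Math. Statist.}, 1965.
\bibitem{kellerer} H.~G.~Kellerer. Duality theorems for marginal problems. \emph{Z. Wahrsch. Verw. Gebiete}, 1984.
\bibitem{np} I.~Nourdin, G.~Peccati. \emph{Normal Approximations with Malliavin Calculus}. Cambridge University Press, 2012.
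\bibitem{talagrand} M.~Talagrand. Transportation cost for Gaussian and other product measures. \emph{Geom. Funct. Anal.}, 1996.
\end{thebibliography}

\newpage
\appendix
\part*{Supplementary Materials}

Appendix~\ref{app:tools} shows how to build a robust classifier from a score that satisfies a gradient bound only on average. Appendix~\ref{app:restriction} applies this to random restrictions. Appendix~\ref{app:features} constructs the robust features. Appendix~\ref{app:network} derives the limits for random networks, and Appendix~\ref{app:queries} proves the two query bounds.

\section{FROM SCORES TO ROBUST CLASSIFIERS}\label{app:tools}

\subsection{Notations and Definitions}

We work in normal coordinates. Replacing $D$ by $\eps^2D$, we take $\eps=1$. We write $\gamma$ for the standard Gaussian measure, $\|\cdot\|_2$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L^2(\gamma)$, $|\cdot|$ for the Euclidean or Hilbert--Schmidt norm, and $\|\upsilon\|=|D^{-1/2}\upsilon|$ for the attack norm. In Appendices~\ref{app:tools} and~\ref{app:restriction}, $C$ denotes an absolute constant.

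Let $\gD=D^{1/2}\nabla$. A locally Lipschitz $f$ is $1$-Lipschitz for the attack norm exactly when $|\gD f|\le1$ almost everywhere. We measure the failure of this bound by the \emph{excess}
\[
e(f)=\EE\,(|\gD f|-1)_+ .
\]
For a vector field $v$ put $(\gD v)_{ij}=D_j^{1/2}\partial_jv_i$. The adjoint of $\gD$ is $\gD^*v=x\cdot D^{1/2}v-\tr\gD v$. The operator $\cL=\gD^*\gD$ has the Hermite polynomial $H_\alpha$ as an eigenfunction, with eigenvalue $\sum_i\alpha_iD_i$. Its semigroup is
\[
P_tf(x)=e^{-t\cL}f(x)=\EE_{x'\sim\gamma}\,f\big(e^{-tD}x+(I-e^{-2tD})^{1/2}x'\big).
\]
On vector fields let $\cM=\cL+D$, with $\cL$ acting on each component. Direct computation gives
\begin{equation}\label{eq:commute}
\gD\cL=\cM\gD,\qquad\langle v,\cM v\rangle=\|\gD v\|_2^2+\|D^{1/2}v\|_2^2 .
\end{equation}

Fix $\lambda$. For $\delta\ge0$, with $\eta_\pm=\max(\pm\eta,0)$, define
\begin{align*}
\Lambda_\delta(\eta,f)={}&\lambda\Big[\tfrac{1+\eta}2\one_{f<1-\delta}+\tfrac{1-\eta}2\one_{f>-1+\delta}\Big]
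+(1-\lambda)\Big[\tfrac{1-|\eta|}2+\eta_+\one_{f<-\delta}+\eta_-\one_{f>\delta}\Big],
\end{align*}
and let $\cJ_\delta(f)=\EE\,\Lambda_\delta(\eta(x),f(x))$. The function $\Lambda_\delta$ takes values in $[0,1]$, is lower semicontinuous and is $1$-Lipschitz in $\eta$. It satisfies
\begin{equation}\label{eq:shift}
\Lambda_{\delta+\delta'}(\eta,f')\le\Lambda_\delta(\eta,f)\qquad\text{if }|f-f'|\le\delta'.
\end{equation}
Hence, if $(\eta_n,f_n)\to(\eta,f)$ in law and $\delta'>\delta$, Skorokhod's representation gives
\begin{equation}\label{eq:portmanteau}
\limsup\EE\Lambda_{\delta'}(\eta_n,f_n)\le\EE\Lambda_\delta(\eta,f)\le\liminf\EE\Lambda_\delta(\eta_n,f_n).
\end{equation}

The \emph{margin} of a classifier is $f_c(x)=c(x)\min\{1,\dist(x,\{c\ne c(x)\})\}$, with distances in the attack norm. It is $1$-Lipschitz, because a segment joining the two classes contains a point in the closure of both. A robustly correct point has $yf_c=1$. Also $\Egen(c)=\EE[(1-|\eta|)/2+|\eta|\one_{c\ne b}]$. Therefore
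\begin{equation}\label{eq:margin}
\cJ_0(f_c)\le\Egen(c)+\lambda\Ebnd(c).
\end{equation}
Finally, the risk of a fixed classifier is affine in $\eta$, and it is $1$-Lipschitz in $\lambda$ and in $\eta\in L^1(\gamma)$. The two Lipschitz bounds pass to $\cR$.

\subsection{Separation and Rounding}

We use two facts from optimal transport.
\begin{description}
\item[(T1)] \citep{strassen,kellerer} For a closed set $E\subset\RR^d\times\RR^d$, the maximum of $\Pi(E)$ over couplings $\Pi$ of $\gamma$ with itself equals the infimum of $\gamma(Z_1)+\gamma(Z_2)$ over Borel sets with $E\subset(Z_1\times\RR^d)\cup(\RR^d\times Z_2)$.
\item[(T2)] Let $\mu_0,\mu_1\le\gamma$ have equal mass, let $1<p<\infty$, and let $\Pi$ be their optimal coupling for the cost $\|a-a'\|^p$. For $s\in[0,1]$, the image $\mu_s$ of $\Pi$ under $(a,a')\mapsto(1-s)a+sa'$ satisfies $\mu_s\le\gamma$.
\end{description}
Fact (T2) is the pointwise form of displacement convexity \citep[Theorem~6.2.7 and Sections~9.3--9.4]{ags}. The attack norm is Euclidean after a linear map. The optimal map $T$ therefore has an approximate differential that is diagonalisable with nonnegative eigenvalues, and $T_s=(1-s)\mathrm{id}+sT$ is essentially injective. Thus $\det\nabla T_s\ge(\det\nabla T)^s$, and the Lebesgue densities satisfy $\rho_s(T_sx)\le\rho_0(x)^{1-s}\rho_1(Tx)^s$. The log-concavity of $\gamma$ gives (T2).

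\begin{lemma}[Separation]\label{lem:separation}
Let $f$ be locally Lipschitz, $s_0\in\RR$, $\ell>0$ and $0<\delta\le1/2$. There is an open set $Z$ with $\gamma(Z)\le9\delta+e(f)/\delta$ such that, for $a,a'\notin Z$,
\[
f(a)\le s_0+\delta\ell\ \text{ and }\ f(a')\ge s_0+(1-\delta)\ell\quad\Longrightarrow\quad\|a-a'\|>(1+\delta)\ell .
\]
\end{lemma}

\begin{proof}
Replacing $f$ by $(f-s_0)/\ell$ and $D$ by $\ell^2D$ leaves the excess unchanged, so we take $s_0=0$ and $\ell=1$. Consider the closed set
\[
E=\{(a,a'):f(a)\le\delta,\ f(a')\ge1-\delta,\ \|a-a'\|\le1+\delta\},
\]
and let $\vartheta$ be the maximum in (T1). By (T1) and outer regularity, it suffices to prove that $\vartheta\le8\delta+e(f)/\delta$.

Restrict a maximising coupling to $E$, and let $\mu_0,\mu_1\le\gamma$ be the marginals of the restriction. Their optimal coupling for the exponent $p$ has cost at most $\vartheta(1+\delta)^p$. Let $\Pi$ be a weak limit point of these couplings as $p\to\infty$. By Markov's inequality, $\|a-a'\|\le1+\delta$ holds $\Pi$-almost everywhere. The marginals are still $\mu_0$ and $\mu_1$, so $\Pi$ is carried by $E$. By (T2), its interpolants satisfy $\mu_s\le\gamma$.

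Put $a_s=(1-s)a+sa'$ and $\Delta=\int_0^1(|\gD f(a_s)|-1)_+\,ds$. Since $\mu_s\le\gamma$, the function $f$ is differentiable at $a_s$ for almost every $(a,a',s)$, and $\int\Delta\,d\Pi\le e(f)$. The pairs with $\Delta\le\delta$ thus have mass at least $\vartheta-e(f)/\delta$. For such a pair, integrating from each endpoint gives
\[
f(a_s)\le\delta+(1+\delta)(s+\delta)\le s+4\delta,\qquad
f(a_s)\ge1-\delta-(1+\delta)(1-s+\delta)\ge s-4\delta .
\]
Hence $\vartheta-e(f)/\delta\le\mu_s(|f-s|\le4\delta)\le\gamma(|f-s|\le4\delta)$ for every $s\in[0,1]$. The integral of the right side over $s$ is at most $8\delta$.
\end{proof}

\begin{lemma}[Rounding]\label{lem:rounding}
For every locally Lipschitz $f$ and $0<\delta\le1/2$,
\[
\cR(\lambda,1)\le\cR(\lambda,1+\delta)\le\cJ_\delta(f)+27\delta+3e(f)/\delta .
\]
In particular $\cR(\lambda,1+\delta)\le\cR(\lambda,1)+27\delta$.
\end{lemma}

\begin{proof}
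Apply Lemma~\ref{lem:separation} to $f$ and to $-f$ with $(s_0,\ell)=(0,1)$, and to $f$ with $(s_0,\ell)=(-1,2)$. Let $Z$ be the union of the three sets. Let $A_\pm=\{\pm f\ge1-\delta\}\setminus Z$, which are closed, and let $B_\pm$ be their closed $(1+\delta)$-neighbourhoods. By the third application, $B_+$ and $B_-$ are disjoint. By the first two, $B_\pm\subset\{\pm f>\delta\}\cup Z$.

Set $c=\pm1$ on $B_\pm$ and $c=b$ elsewhere. Outside $Z$, this classifier is robustly correct at budget $1+\delta$ whenever $yf\ge1-\delta$, and it differs from $b$ only where $bf<-\delta$. Its risk is therefore at most $\cJ_\delta(f)+\gamma(Z)$. The last claim follows by taking $f$ to be a margin and using \eqref{eq:margin}.
\end{proof}

Lemma~\ref{lem:rounding} also holds in a BFM with a fragile feature, for scores that do not depend on $z_0$. The sets $Z$, $A_\pm$ and $B_\pm$ are then built from the other coordinates, and $z_0$ enters only through $b$. The margin of any classifier is such a score.

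\subsection{Averaging}

If $f$ is a $1$-Lipschitz function of $x$ and $\phi$ is nondecreasing, integration by parts gives $\EE[\phi(f)\gD^*v]\le\EE[\phi'(f)|v|]$. The next lemma shows that an approximate form of this inequality is enough, even when $f$ depends on additional randomness.

\begin{lemma}[Averaging]\label{lem:averaging}
Let $(x,f)$ be a random pair with $x\sim\gamma$ and $f\in[-1,1]$, and let $\kappa\ge0$. Suppose that
\begin{equation}\label{eq:weak}
\EE\big[\phi(f)\,\gD^*v(x)\big]\le\EE\big[\phi'(f)\,|v(x)|\big]+\kappa\Big[(1+\|\phi'\|_\infty)\|v\|_2+\langle v,\cM v\rangle^{1/2}\Big]
\end{equation}
for every polynomial vector field $v$ and every smooth nondecreasing $\phi:\RR\to[0,1]$ with bounded derivative. Then for $0<\delta\le1/4$,
\[
\cR(\lambda,1)\le\EE\Lambda_\delta(\eta(x),f)+C(\delta+\kappa\delta^{-3}).
\]
\end{lemma}

\begin{proof}
Let $W$ be an independent variable with a smooth density that is supported in $[-1,1]$ and bounded by $1$. Put $\phi_s(a)=\PP(a+\delta W>s)$ and
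\[
u_s(x)=\EE[\phi_s(f)\mid x],\qquad p_s(x)=-\partial_su_s(x)=\EE[\phi_s'(f)\mid x]\in[0,1/\delta].
\]
Let $t=\delta^4$. We use \eqref{eq:weak} with $\phi=\phi_s$ and two choices of $v$.

\emph{Smoothing changes $u_s$ little.} For a polynomial $g$ take $v=\gD\int_0^tP_{t'}g\,dt'$. Then $\gD^*v=(1-P_t)g$. The Hermite expansion and \eqref{eq:commute} give $\|v\|_2\le\sqrt t\,\|g\|_2$ and $\langle v,\cM v\rangle=\|(1-P_t)g\|_2^2\le\|g\|_2^2$. Thus $\langle u_s-P_tu_s,g\rangle\le(\delta+2\kappa)\|g\|_2$, and so
\begin{equation}\label{eq:close}
\|u_s-P_tu_s\|_2\le\delta+2\kappa .
\end{equation}

\emph{The smoothed function satisfies a gradient bound.} For a polynomial vector field $w$ take $v=e^{-t\cM}w=e^{-tD}P_tw$. Then $\gD^*v=P_t\gD^*w$ by \eqref{eq:commute}. Also $|v|\le P_t|w|$ pointwise, and $\langle v,\cM v\rangle\le\|w\|_2^2/t$. Thus
\[
\langle\gD P_tu_s,w\rangle\le\langle P_tp_s,|w|\rangle+2\kappa\delta^{-2}\|w\|_2 .
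\]
By density this holds for all $w\in L^2$. Choosing $w$ in the direction of $\gD P_tu_s$, with length $(|\gD P_tu_s|-P_tp_s)_+$, we obtain
\begin{equation}\label{eq:gradient}
\big\|(|\gD P_tu_s|-P_tp_s)_+\big\|_2\le2\kappa\delta^{-2}.
\end{equation}

\emph{Passing to quantiles.} For $s\in[-2,2]$ let
\[
U(x,s)=(1-\delta)P_tu_s(x)+\delta\,\frac{2-s}4 .
\]
This function is smooth, and it decreases from $1$ to $0$ in $s$ with $\partial_sU\le-\delta/4$. For $q\in(0,1)$, the equation $U(x,f_q(x))=q$ defines a smooth function $f_q$ with $|\gD f_q|=|\gD U|/|\partial_sU|$. The change of variables $q=U(x,s)$ and \eqref{eq:gradient} give
\[
\int_0^1e(f_q)\,dq=\EE\int_{-2}^2\big(|\gD U|-|\partial_sU|\big)_+\,ds\le8\kappa\delta^{-2}.
\]
For uniform $q$ we have $\PP(f_q(x)>s\mid x)=U(x,s)$, while $\PP(f+\delta W>s\mid x)=u_s(x)$. Neither conditional law has atoms, and $\Lambda_{2\delta}$ depends on its second argument through four thresholds, with bounded weights. By \eqref{eq:close} and \eqref{eq:shift},
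\[
\int_0^1\cJ_{2\delta}(f_q)\,dq\le\EE\Lambda_{2\delta}(\eta,f+\delta W)+C(\delta+\kappa)\le\EE\Lambda_\delta(\eta,f)+C(\delta+\kappa).
\]
Apply Lemma~\ref{lem:rounding} to $f_q$ with parameter $2\delta$, and integrate over $q$.
\end{proof}

\section{RANDOM RESTRICTIONS}\label{app:restriction}

We prove Theorem~\ref{thm:restriction}. Replacing $(D,z,\psi)$ by $(\eps^2D,z/\eps,\psi/\eps^2)$, we may assume that $\eps=1$ and $\psi\ge1$. We may also assume that $m^{-1/8}\le1/4$. The attack norm of the restricted task is $\sqrt m\,|\cdot|$, so the excess of a score $h$ in that task is $\EE_z(|\nabla h|/\sqrt m-1)_+$. We write $\cJ^X_\delta$ for the functional $\cJ_\delta$ of the restricted task.

In normal coordinates the components $X_i$ are independent, with covariance $e^{-D_i|z-z'|^2/2}$. At a point $z$ define
\[
x=X(z),\qquad g_j=D^{-1/2}\partial_jX(z),\qquad g_j'=(\sqrt2\,D)^{-1}\big(\partial_j^2X(z)+DX(z)\big),\qquad j\le m .
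\]
Differentiating the covariance gives
\[
\EE[\partial_jX_i\,\partial_lX_i]=D_i\one_{j=l},\qquad\EE[X_i\,\partial_j^2X_i]=-D_i,\qquad\EE[\partial_j^2X_i\,\partial_l^2X_i]=D_i^2(1+2\cdot\one_{j=l}),
\]
and derivatives of odd order are uncorrelated with those of even order. Hence $x,g_1,\dots,g_m,g_1',\dots,g_m'$ are independent standard Gaussian vectors. Their law does not depend on $z$, so they are also independent of the random point $z\sim\cN(0,\psi I_m)$. For a vector $w$ that depends only on $x$,
\begin{equation}\label{eq:chi}
\Big(\frac1m\sum_j(g_j\cdot w)^2\Big)^{1/2}=\chi\,|w|,\qquad\EE[(\chi-1)^2\mid x]\le\EE[(\chi^2-1)^2\mid x]=\frac2m,
\end{equation}
where $m\chi^2$ is chi-squared with $m$ degrees of freedom.

\subsection{Good Classifiers Restrict to Good Classifiers}

Let $f$ be the margin of a classifier whose risk is at most $\cR+m^{-1}$. The score $f\circ X$ is locally Lipschitz. Almost surely $f$ is differentiable at $X(z)$, and then $\partial_j(f\circ X)=g_j\cdot\gD f(x)$. By \eqref{eq:chi}, $\EE\,e(f\circ X)\le\sqrt{2/m}$. Put $Y=\cJ_0^X(f\circ X)$. Lemma~\ref{lem:rounding} in the restricted task, with $\delta=m^{-1/4}$, gives
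\begin{equation}\label{eq:upper}
\EE(\cR_X-Y)_+\le Cm^{-1/4},\qquad\text{while}\qquad\EE Y=\cJ_0(f)\le\cR+m^{-1}.
\end{equation}

\subsection{The Restricted Task Has No Better Classifier}

Consider the functions $h:\RR^m\to[-1,1]$ with Euclidean Lipschitz constant at most $\sqrt m$, and fix a countable subset that is dense for locally uniform convergence. By \eqref{eq:shift}, \eqref{eq:margin} and Lemma~\ref{lem:rounding}, the infimum of $\cJ_\delta^X$ over this subset lies in $[\cR_X-27\delta,\cR_X]$. Letting $\delta\to0$ shows that $\cR_X$ is measurable. For $\delta=m^{-1/8}$ we can also select $h_X$ in the subset, measurably in $X$, with $\cJ^X_\delta(h_X)\le\cR_X+\delta$.

We verify \eqref{eq:weak} for the pair $(x,f)=(X(z),h_X(z))$. Given a polynomial vector field $v$ on $\RR^d$, define a vector field on $\RR^m$ by
\[
V_j(z)=\frac1m\,g_j(z)\cdot v(X(z)).
\]
For almost every $X$, the functions $(1+|z|)|V|$ and $\dv V$ are integrable under the law of $z$. Gaussian integration by parts in $z$, followed by \eqref{eq:chi}, gives
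\begin{equation}\label{eq:ibp}
\begin{aligned}
\EE\big[\phi(f)\,(z\cdot V/\psi-\dv V)\big]&=\EE\big[\phi'(f)\,\nabla h_X\cdot V\big]\le\EE\big[\phi'(f)\sqrt m\,|V|\big]\\
&\le\EE\big[\phi'(f)|v(x)|\big]+\sqrt{2/m}\,\|\phi'\|_\infty\|v\|_2 .
\end{aligned}
\end{equation}
Since $\partial_jX=D^{1/2}g_j$ and $\partial_jg_j=-D^{1/2}x+\sqrt2\,D^{1/2}g_j'$, we have
\[
z\cdot V/\psi-\dv V=\gD^*v(x)+\frac1m\sum_{j=1}^m\zeta_j,
\]
where
\[
\zeta_j=\frac{z_j}\psi\,g_j\cdot v-\sqrt2\,g_j'\cdot D^{1/2}v-\big(g_j^\top(\gD v)g_j-\tr\gD v\big).
\]
Given $x$, the $\zeta_j$ are independent and centred, and the three terms of $\zeta_j$ are uncorrelated. Using $\psi\ge1$ and \eqref{eq:commute},
\[
\EE\Big(\frac1m\sum_j\zeta_j\Big)^2\le\frac1m\Big(\|v\|_2^2+2\|D^{1/2}v\|_2^2+2\|\gD v\|_2^2\Big)=\frac1m\Big(\|v\|_2^2+2\langle v,\cM v\rangle\Big).
\]
As $0\le\phi\le1$, this bound and \eqref{eq:ibp} give \eqref{eq:weak} with $\kappa=\sqrt{2/m}$. Moreover $\EE\Lambda_\delta(\eta(x),f)=\EE\cJ_\delta^X(h_X)$. Lemma~\ref{lem:averaging} yields
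\begin{equation}\label{eq:lower}
\cR\le\EE\cR_X+C(\delta+m^{-1/2}\delta^{-3})\le\EE\cR_X+Cm^{-1/8}.
\end{equation}
Together with \eqref{eq:upper}, this proves the first claim.

\subsection{Concentration}

Suppose that $\psi D_{\min}\ge1$. We have $Y=\EE_z\,G(X(z))$ for the function $G=\Lambda_0(\eta,f)$, which takes values in $[0,1]$. The covariance of $G(X(z))$ and $G(X(z'))$ equals that of $G$ and $P_{|z-z'|^2/2}G$ under $\gamma$. Hence
\[
\operatorname{Var}Y\le\EE\,e^{-D_{\min}|z-z'|^2/2}=(1+2\psi D_{\min})^{-m/2}\le3^{-m/2}.
\]
With \eqref{eq:upper} this gives $\EE(\cR_X-\cR)_+\le Cm^{-1/4}$. The second claim follows from \eqref{eq:lower} and the identity $|a|=2a_+-a$. \qed

\section{CONSTRUCTION OF THE ROBUST FEATURES}\label{app:features}

From here on we consider sequences of tasks, of arbitrary dimensions, and we suppress the index of the sequence. We use freely that, on Gaussian polynomials of bounded degree, all $L^p$ norms with $1\le p<\infty$ are equivalent, with constants independent of the dimension.

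\subsection{Flat Polynomials}

Write $I_l(H)$ for the element of the $l$-th Wiener chaos with symmetric coefficient tensor $H$, so that $\|I_l(H)\|_2^2=l!\,|H|^2$. Let $\|H\|_{(a)}$ be the operator norm of $H$ viewed as a $d^a\times d^{l-a}$ matrix. A sequence of centred polynomials, of bounded degree and bounded norm, is \emph{flat} if each of its chaos components $I_l(H)$ satisfies $\|H\|_{(a)}\to0$ for $1\le a<l$. Flat sequences form a vector space that contains all bounded sequences of linear forms.

\begin{lemma}\label{lem:flat}
Let $\xi_1,\dots,\xi_k$ be flat, with converging covariance matrix. Then $(\xi_1,\dots,\xi_k)$ converges, in law and in moments, to a Gaussian vector. For matrices $A$ of bounded operator norm, the variance of $\nabla\xi_i^\top A\nabla\xi_j$ tends to zero.
\end{lemma}

\begin{proof}
The contraction of $H$ with itself over $a$ indices has norm at most $\|H\|_{(a)}|H|$. By the theorems of Nualart--Peccati and Peccati--Tudor \citep[Theorems~5.2.7 and~6.2.3]{np}, a vector of chaos elements with converging covariances and vanishing proper contractions is asymptotically Gaussian. Applying this to the chaos components along subsequences proves the first claim.

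By the product formula \citep[Theorem~2.7.10]{np}, $\nabla I_l(H)^\top A\nabla I_{l'}(H')$ is a fixed linear combination of chaos elements obtained by contracting $H$ with $H'$ over $a\ge1$ indices, one of them through $A$. A non-constant term has $a<\max(l,l')$, say $a<l$. Its norm is then $O(\|A\|_{\mathrm{op}}\|H\|_{(a)}|H'|)$, which tends to zero.
\end{proof}

The next lemma is a qualitative form of the decomposition of \citep{deservedio}. We include a short proof.

\begin{lemma}\label{lem:decomposition}
Let $f$ be a bounded sequence of polynomials of degree at most $l$, and let $\alpha>0$. Along a subsequence there are flat $\xi_1,\dots,\xi_k$, each in a single chaos, and a fixed polynomial $Q$ such that $\|f-Q(\xi)\|_2\le\alpha$. Every monomial of $Q(\xi)$ has degree at most $l$ in $x$.
\end{lemma}

\begin{proof}
Fix a non-principal ultrafilter. Let $\mathbb H_l$ be the Hilbert space of bounded sequences of polynomials of degree at most $l$, with the limit along the ultrafilter as inner product, modulo null sequences. By the equivalence of norms, multiplication $\mathbb H_a\times\mathbb H_{l-a}\to\mathbb H_l$ is continuous.

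Suppose that $h\in\mathbb H_l$ is orthogonal to $\mathbb H_{l-1}$ and to all such products with $1\le a<l$. Then $h=I_l(H)$, and $\langle h,I_a(A)I_{l-a}(B)\rangle=l!\,\langle H,A\otimes B\rangle$. Taking for $A$ and $B$ the top singular vectors shows that $\|H\|_{(a)}\to0$ along the ultrafilter. Thus $\mathbb H_l$ is the closed span of $\mathbb H_{l-1}$, the products, and the elements of the $l$-th chaos that are flat along the ultrafilter. By induction, it is the closed span of the monomials in such elements with total degree at most $l$. Approximate $f$ within $\alpha/2$ by a finite combination of monomials, and pass to a subsequence that realises the finitely many limits involved.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:features}}

Suppose that the theorem fails for some $\delta$ and $r$. For each $N$ take a counterexample, with $\eps=1$ and $D\succeq rI$. We show that the conclusion holds along a subsequence, with a fixed number of features of fixed degree. This is a contradiction.

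Fix a small $\tau>0$ and a finite $\tau$-dense set of values of $\lambda$. In this proof $C$ is absolute. For each of these values, pass to a subsequence along which $\cR(\lambda,1)\to\rho_\lambda$. Let $f_\lambda$ be the margins of classifiers whose risks tend to $\rho_\lambda$.

\paragraph{Polynomial approximation}
Average $f_\lambda$ over the coordinates with $D_i>M$. By the Gaussian Poincar\'e inequality this moves it by at most $M^{-1/2}$ in $L^2$. Then apply $P_t$, which moves it by at most $\sqrt t$. Both operations preserve the bound $|\gD f|\le1$. Finally, discard the chaoses of degree larger than $l$. On these $\cL\ge rl$, so the function and its gradient $\gD$ move by at most $\sup_{s\ge rl}(1+s)^{1/2}e^{-ts}$ in $L^2$.

Choose $M$ and $t$, and then $l$, depending only on $\tau$ and $r$. We obtain polynomials of degree at most $l$, in the coordinates with $D_i\le M$, that are within $\tau^2$ of $f_\lambda$ and have excess at most $\tau^2$. Every polynomial $g$ of this degree in these coordinates satisfies $\|\gD g\|_2\le\sqrt{lM}\,\|g\|_2$. So Lemma~\ref{lem:decomposition}, applied in these coordinates for each $\lambda$, gives flat $\xi=(\xi_1,\dots,\xi_k)$ and fixed polynomials $Q_\lambda$ with
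\begin{equation}\label{eq:Q}
\limsup\|f_\lambda-Q_\lambda(\xi)\|_2\le2\tau^2,\qquad\limsup e(Q_\lambda(\xi))\le2\tau^2 .
\end{equation}

\paragraph{The limiting model}
Along a further subsequence the matrices $\langle\xi_i,\xi_j\rangle$ and $\langle\xi_i,\cL\xi_j\rangle$ converge. Both vanish between different chaoses. Within each chaos, make a fixed linear change of the features that diagonalises both limits, and drop the features whose norm tends to zero. This preserves \eqref{eq:Q}. By Lemma~\ref{lem:flat} we may thus assume that
\begin{equation}\label{eq:limit}
\xi\to z\sim\cN(0,I_k)\ \text{ in law},\qquad\gD\xi_i\cdot\gD\xi_j\to\Upsilon_j\one_{i=j}\ \text{ in }L^2,
\end{equation}
with $\Upsilon_j\in[r,lM]$. Pass to a subsequence along which $(\xi,\eta)$ converges in law. Using conditional quantiles, write the limit as $(z,\eta_\cB(z,z_0))$ with an independent $z_0\sim\cN(0,1)$. Declaring $z_0$ fragile defines the model $\cB$.

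\paragraph{The feature map}
If $a^\top\Upsilon a=1$, then $e(a\cdot\xi)\to0$ by \eqref{eq:limit}. Fix $s<s'$. By Lemma~\ref{lem:separation}, after removing a set of vanishing measure, the sets $\{a\cdot\xi\le s\}$ and $\{a\cdot\xi\ge s'\}$ are at distance at least $s'-s$. Apply this to finite nets of triples $(a,s,s')$, and let the nets grow slowly along the sequence. Since $\|u\|_{\Upsilon^{-1}}=\sup_{a^\top\Upsilon a=1}a\cdot u$ and $\xi$ is tight, we obtain sets $\Omega$ with $\gamma(\Omega)\to1$ and positive numbers $\alpha\to0$ such that
\[
\|\xi(x)-\xi(x')\|_{\Upsilon^{-1}}\le\|x-x'\|+\alpha^2\qquad\text{for }x,x'\in\Omega .
\]
On a maximal $\alpha$-separated subset of $\Omega$, the map $\xi/(1+\alpha)$ is $1$-Lipschitz. Both norms are Hilbertian, so Kirszbraun's theorem extends it to a $1$-Lipschitz map $F$ on $\RR^d$. On $\Omega$ we have $\|F-\xi/(1+\alpha)\|_{\Upsilon^{-1}}\le2\alpha$. Hence $F-\xi\to0$ in probability. This proves (i), and also (ii) for all late terms of the subsequence.

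\paragraph{The trade-off}
By \eqref{eq:Q} and \eqref{eq:limit}, the score $Q_\lambda$ has excess at most $2\tau^2$ in $\cB$. By \eqref{eq:portmanteau}, \eqref{eq:shift} and \eqref{eq:margin},
\[
\cJ_\tau^\cB(Q_\lambda)\le\liminf\cJ_\tau(Q_\lambda(\xi))\le\limsup\big[\cJ_0(f_\lambda)+\PP(|f_\lambda-Q_\lambda(\xi)|>\tau)\big]\le\rho_\lambda+2\tau .
\]
Lemma~\ref{lem:rounding} gives $\cR_\cB(\lambda,1+\tau)\le\rho_\lambda+C\tau$.

Conversely, take a classifier of $\cB$ whose risk at budget $1+\tau$ is within $\tau$ of the optimum. Let $h(z)$ be its margin, truncated at $2$ in place of $1$. Define
\[
c(x)=\begin{cases}\sign h(F(x))&\text{if }|h(F(x))|>\tau/2,\\ b(x)&\text{otherwise.}\end{cases}
\]
The function $h\circ F$ is $1$-Lipschitz. So $c$ is robustly correct at budget $1$ unless $yh(F)\le1+\tau/2$, and it agrees with $b$ unless $bh(F)\le-\tau/2$. In $\cB$, the first event forces an adversarial error at budget $1+\tau$, and the second forces a disagreement with the Bayes prediction. The resulting bound on the risk of $c$ is the expectation of a bounded upper semicontinuous function of $(F,\eta)$. Therefore
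\[
\rho_\lambda\le\limsup\big[\Egen(c)+\lambda\Ebnd(c)\big]\le\cR_\cB(\lambda,1+\tau)+\tau\le\rho_\lambda+C\tau .
\]
By Lemma~\ref{lem:rounding}, $\cR_\cB(\lambda,1+\tau)$ is within $27\tau$ of $\cR_\cB(\lambda,1)$. Risks are $1$-Lipschitz in $\lambda$, so (iii) holds for all late terms once $\tau$ is a small enough multiple of $\delta$. \qed

\section{HIGH-DIMENSIONAL ASYMPTOTICS}\label{app:network}

\subsection{Flat Teachers}

The \emph{spectrum} of $g\in L^2(\gamma)$ is the measure $A\mapsto\|\one_A(\cL)g\|_2^2$. For a linear form this agrees with the definition in Section~\ref{sec:setting}.

\begin{proposition}\label{prop:flat}
Let $g$ be a flat sequence whose spectra converge weakly to a finite nonzero measure $\mu$ on $(0,\infty)$. For the teachers $\pi\circ g$, the value $\cR(\lambda,1)$ converges to a limit that depends only on $\mu$, $\pi$ and $\lambda$.
\end{proposition}

\begin{proof}
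By Lemma~\ref{lem:flat}, $g$ converges in law to a non-degenerate Gaussian. Since $\pi$ is continuous almost everywhere and $\cR$ is Lipschitz in $\eta\in L^1$, it suffices to treat Lipschitz links.

Fix a small $\tau>0$. Choose $M$ and finitely many disjoint intervals $A_j\subset[1/M,M]$ that cover all but $\tau$ of the mass of $\mu$. We take them of length at most $\tau/\sqrt M$, of positive mass, and with $\mu$-null endpoints. Let $\theta_j=\mu(A_j)^{1/2}$ and let $\Upsilon_j$ be the mean of $\mu$ on $A_j$. Let $\cB_\tau$ be the linear BFM with parameters $(\theta,\Upsilon)$. We prove that
\begin{equation}\label{eq:cauchy}
\limsup|\cR-\cR_{\cB_\tau}|\le C_\pi\,\tau^{1/4}.
\end{equation}
As $\cB_\tau$ does not depend on the sequence, this implies the proposition.

Put $\xi_j=\one_{A_j}(\cL)g/\theta_j$ and $\zeta_j=(\cL-\Upsilon_j)\xi_j$. The semigroup acts on the tensor of a chaos as $(e^{-tD})^{\otimes l}$, so it preserves flatness. The functions $\one_{A_j}(s)$ and $s\one_{A_j}(s)$ can be approximated in $L^2(\mu)$ by polynomials in $e^{-s}$. Since the endpoints are null, the approximation errors under the spectra of $g$ converge to those under $\mu$. Hence $\xi_j$ and $\zeta_j$ are flat.

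These polynomials are asymptotically uncorrelated, and they involve only coordinates with $D_i\le M$. By Lemma~\ref{lem:flat}, \eqref{eq:limit} holds, and $(\xi,\zeta)$ converges to a vector of independent Gaussians in which $\zeta_j$ has variance at most $\tau^2/M\le\tau^2\Upsilon_j$. Also $\limsup\|g-\theta\cdot\xi\|_2^2\le\tau$. At a cost $C_\pi\sqrt\tau$, we may therefore replace the teacher by $\pi(\theta\cdot\xi)$.

\emph{Upper bound.} Let $\delta>0$. Mollifying the margin of a near-optimal classifier of $\cB_\tau$, we get a smooth $1$-Lipschitz $h$ with $\cJ_\delta^{\cB_\tau}(h)\le\cR_{\cB_\tau}+\delta$. By \eqref{eq:limit}, $e(h\circ\xi)\to0$. Lemma~\ref{lem:rounding} and \eqref{eq:portmanteau} give $\limsup\cR\le\cR_{\cB_\tau}+C\delta$. Now let $\delta\to0$.

\emph{Lower bound.} Take a subsequence along which $\cR$ tends to its lower limit. Let $f$ be the margins of asymptotically optimal classifiers, and suppose that $(\xi,f)\to(z,f_\infty)$ in law. For a polynomial vector field $v$ on the feature space, put $V=\sum_j\Upsilon_j^{-1/2}v_j(\xi)\gD\xi_j$. By \eqref{eq:limit}, with errors that vanish in $L^1$, we have $|V|=|v(\xi)|+o(1)$ and
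\begin{align*}
\gD^*V&=\sum_j\Upsilon_j^{-1/2}\Big[v_j(\xi)\,\cL\xi_j-\sum_i\partial_iv_j(\xi)\,\gD\xi_i\cdot\gD\xi_j\Big]\\
&=(\nabla_\Upsilon^*v)(\xi)+\sum_j\Upsilon_j^{-1/2}v_j(\xi)\,\zeta_j+o(1).
\end{align*}
By asymptotic independence, the last sum has limiting $L^2$ norm at most $\tau\|v\|_2$. Since $f$ is $1$-Lipschitz, $\EE[\phi(f)\gD^*V]\le\EE[\phi'(f)|V|]$. In the limit, $(z,f_\infty)$ satisfies \eqref{eq:weak} in the model $\cB_\tau$, with $\kappa=\tau$. Lemma~\ref{lem:averaging} with $\delta=\tau^{1/4}$, together with \eqref{eq:portmanteau} and \eqref{eq:margin}, gives $\cR_{\cB_\tau}\le\liminf\cR+C\tau^{1/4}$. This proves \eqref{eq:cauchy}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:network}}

Linear forms are flat, so Proposition~\ref{prop:flat} gives the first claim and defines $\cR_{\mu,\pi}$. Every $\mu$ is a limit of spectra of linear BFMs. A diagonal argument then shows that $\cR_{\mu,\pi}$ is weakly continuous in $\mu$.

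With independent standard Gaussian tensors $T_l$ and $u=\Theta^{1/2}x$, we can write
\[
f_0(x)=\sum_{l\ge1}\sqrt{c_l}\,\frac{\langle T_l,u^{\otimes l}\rangle}{|u|^l}.
\]
We have $|\Theta|^2\le\|\Theta\|_{\mathrm{op}}\to0$, so $|u|\to1$ in probability. Let $\xi_l=I_l(H_l)$, where $H_l$ is the symmetrisation of $(\Theta^{1/2})^{\otimes l}T_l$. The difference between $u^{\otimes l}$ and its projection on the $l$-th chaos is a finite sum of tensor products of copies of $u$ and of at least one copy of $\Theta$. Hence $\EE\|\langle T_l,u^{\otimes l}\rangle-\xi_l\|_2^2\to0$.

Each flattening of $H_l$ is an average of matrices $A^{1/2}GB^{1/2}$, where $G$ is standard Gaussian and $A,B$ are tensor powers of $\Theta$. Chevet's inequality gives
\[
\EE\|A^{1/2}GB^{1/2}\|_{\mathrm{op}}\le\sqrt{\|A\|_{\mathrm{op}}\tr B}+\sqrt{\|B\|_{\mathrm{op}}\tr A}\to0 .
\]
So $\xi_l$ is flat in probability.

For $t\ge0$, $\langle\xi_l,P_t\xi_l\rangle$ is a nonnegative quadratic form in $T_l$. Its trace is bounded and its operator norm is at most $l!\,\|\Theta\|_{\mathrm{op}}^l$, so its variance tends to zero. Its mean is $\EE(x^\top\Theta x_t)^l+o(1)$, where $x_t=e^{-tD}x+(I-e^{-2tD})^{1/2}x'$. The variable $x^\top\Theta x_t$ concentrates at $\tr(\Theta e^{-tD})$. Therefore
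\[
\langle\xi_l,P_t\xi_l\rangle\to\Big(\int e^{-ts}\,d\nu(s)\Big)^l\qquad\text{in probability}.
\]
This is the Laplace transform of $\nu^{*l}$.

Every subsequence thus has a further subsequence along which, almost surely and for every $L$, the sum $\sum_{l\le L}\sqrt{c_l}\,\xi_l$ is flat with limiting spectrum $\sum_{l\le L}c_l\nu^{*l}$. Proposition~\ref{prop:flat} applies to it for large $L$. Since $f_0(x)\sim\cN(0,\Psi(1))$, we may again take $\pi$ Lipschitz. The terms with $l>L$ then change the teacher by at most $C_\pi(\sum_{l>L}c_l)^{1/2}$ in expected $L^1$ norm. Let $L\to\infty$ and use the continuity in $\mu$. \qed

\subsection{Proof of Proposition~\ref{prop:learning}}

Let $f_{\le k}$ be the sum of the first $k$ terms of $f_0$, and let $\eta_k=\pi_{\sigma_k}\circ f_{\le k}$. Let $\mathcal I$ be the $\sigma$-field generated by the training data and by $T_1,\dots,T_k$. We first show that
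\begin{equation}\label{eq:posterior}
\EE\,\big\|\EE[\eta\mid\mathcal I]-\eta_k\big\|_{L^1(\gamma)}\to0 .
\end{equation}
Fix $L>k$ and put $T=(T_{k+1},\dots,T_L)$. Among the variables that generate $\mathcal I$, only the $n$ binary labels depend on $T$. The mutual information between $T$ and $\mathcal I$ is therefore at most $n\log2$. Talagrand's inequality $W_2^2\le2\,\mathrm{KL}$ for the standard Gaussian \citep{talagrand}, applied to the posterior, gives a standard Gaussian $T'$ that is independent of $\mathcal I$ and satisfies $\EE|T-T'|^2\le2n\log2$. The corresponding chaos elements obey
\[
\EE\|\xi_l-\xi_l'\|_2^2\le l!\,\|\Theta\|_{\mathrm{op}}^l\cdot2n\log2=O(n/d^{k+1})\to0,\qquad k<l\le L .
\]
Build $f_0'$ from $T_1,\dots,T_k$, from $T'$, and from fresh tensors for $l>L$. Then $\EE[\pi_\sigma(f_0')\mid\mathcal I]=\eta_k$, and $\limsup\EE|\pi_\sigma(f_0)-\pi_\sigma(f_0')|\le C_\sigma(\sum_{l>L}c_l)^{1/2}$. Letting $L\to\infty$ proves \eqref{eq:posterior}.

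The risk is affine in the teacher. By \eqref{eq:posterior}, the expected risk of any algorithm is within $o(1)$ of its expected risk for the teacher $\eta_k$, uniformly over algorithms. Theorem~\ref{thm:network} for $\eta_k$ gives the lower bound. For the upper bound it suffices to estimate $\eta_k$ consistently in $L^1$, and to output a near-optimal classifier for the estimate.

The empirical Hermite coefficients of the labels estimate the projection of $\eta$ on the polynomials of degree at most $k$, with mean squared error $O(d^k/n)\to0$. Let $\cL_I$ be the operator $\cL$ for $D=I$, whose eigenspaces are the chaoses. We have $\cL_I\xi_l=l\xi_l$, and $\nabla\xi_l\cdot\nabla\xi_{l'}\to l\one_{l=l'}$ by Lemma~\ref{lem:flat}. For each multi-index $\alpha$ the chain rule gives
\[
\cL_IH_\alpha(\xi)=\Big(\sum_ll\alpha_l\Big)H_\alpha(\xi)+o(1)\qquad\text{in }L^2 .
\]
So $H_\alpha(\xi)$ is within $o(1)$ of the chaos of degree $\sum_ll\alpha_l$. Expand $\pi_\sigma(\sum_l\sqrt{c_l}\,z_l)$ in Hermite polynomials of independent Gaussians $z_l$. It follows that the projection of $\eta$ on the $l$-th chaos is
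\[
\beta\sqrt{c_l}\,\xi_l+Q_l\big(\sqrt{c_1}\,\xi_1,\dots,\sqrt{c_{l-1}}\,\xi_{l-1}\big)+o(1),
\]
where $\beta=\EE\,\pi_\sigma'(f_0(x))>0$ and the polynomial $Q_l$ are known. Solving for $l=1,\dots,k$ in turn, we estimate each $\sqrt{c_l}\,\xi_l$ consistently, and hence $\eta_k$. \qed

\section{QUERY COMPLEXITY}\label{app:queries}

\subsection{Proof of Theorem~\ref{thm:queries}}

It suffices to reach accuracy $C\delta$. Take $\eps=\psi=1$ and $m=\lceil\delta^{-8}\rceil$. The ball $\{|z|\le2\sqrt m\}$ has probability at least $1-\delta$. Among the $\sqrt m$-Lipschitz functions $\RR^m\to[-1,1]$, choose a finite set $\mathcal F$ that is $\delta$-dense in the uniform norm on this ball. Discretising the ball and the range gives $\log|\mathcal F|\le(Cm/\delta)^{m+1}$. By \eqref{eq:shift}, \eqref{eq:margin} and Lemma~\ref{lem:rounding},
\[
\Big|\min_{h\in\mathcal F}\cJ_\delta^X(h)-\cR_X\Big|\le C\delta .
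\]

Draw $n=\lceil\delta^{-2}\log(2|\mathcal F|)\rceil$ independent points $z_i\sim\cN(0,I_m)$, and draw the jointly Gaussian vectors $X(z_i)$ according to \eqref{eq:field}. Query each of them $\lceil\delta^{-2}\rceil$ times, and let $\hat\eta_i$ be the mean answer. Define
\[
\hat\cR(\lambda)=\min_{h\in\mathcal F}\frac1n\sum_{i=1}^n\Lambda_\delta\big(\hat\eta_i,h(z_i)\big).
\]
Replacing $\hat\eta_i$ by $\eta(X(z_i))$ changes this value by at most $\delta$ in expectation. Given $X$, Hoeffding's inequality and a union bound over $\mathcal F$ bound the expected largest deviation of the empirical means by $C\delta$. With Theorem~\ref{thm:restriction}, we get $|\EE\hat\cR(\lambda)-\cR(\lambda,1)|\le C\delta$.

The function $\hat\cR$ takes values in $[0,1]$ and is $1$-Lipschitz in $\lambda$. Average $C\delta^{-2}\log(1/\delta)$ independent copies, and apply Hoeffding's inequality on a $\delta$-grid of values of $\lambda$. The total number of queries is $\exp(O(m\log(m/\delta)))$. \qed

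\subsection{Proof of Proposition~\ref{prop:cube}}

For $w\in\RR^d$ consider the teacher
\[
\eta_w(x)=\tfrac12\tanh(w\cdot x)\,\one\big\{\|x\|_\infty\le2\sqrt{\log d}\big\}.
\]
The indicator changes all errors by $o(1)$. For $p\in(0,1]$ let $\PP_p$ be the law under which the $w_i$ are independent and symmetric, with $|w_i|=(pd)^{-1/2}$ with probability $p$ and $w_i=0$ otherwise. Let $G\sim\cN(0,1)$ and $a=\frac14\EE|\tanh G|>0$.

Under $\PP_1$ we have $|w|=1$, and a point with $|w\cdot x|\le\eps$ can be moved to its projection on $w^\perp$. Without the indicator, the label of such a point is uniform given its projection. Every classifier therefore has adversarial error at least $\frac12\PP(|G|\le\eps)-o(1)$. Fix $\eps$ so that this exceeds $\frac12-\frac a4$ for large $d$.

Under $\PP_p$ we have $|w|\to1$ and $\|w\|_1/\sqrt d\to\sqrt p$ in probability. The classifier $\sign(w\cdot x)$ then has adversarial error at most $\frac12-a+\PP(|G|\le\eps\sqrt p)+o(1)$. Fix $p$ so that this is below $\frac12-\frac{3a}4$ for large $d$. An estimate with accuracy $\delta=a/5$ distinguishes $\PP_1$ from $\PP_p$ with advantage $1/3-o(1)$.

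It remains to bound this advantage for a deterministic algorithm with $q$ adaptive queries. Its acceptance probability is
\[
A(w)=\sum\ \prod_{j=1}^q\frac{1+y_j\eta_w(x_j)}2,
\]
where the sum runs over the accepted sequences of answers, and each $x_j$ is determined by the earlier answers. Every factor is at least $1/4$, and its derivative of order $l\le3$ in $w_i$ is $O((\log d)^{l/2})$. The products over all sequences of answers sum to one, so $|\partial_i^3A|\le Cq^3(\log d)^{3/2}$.

The first two moments of $w_i$ agree under the two laws, and the third absolute moments are $O(d^{-3/2})$. Replacing the coordinates one at a time and using Taylor's formula, as in Lindeberg's method, gives
\[
|\EE_1A-\EE_pA|\le C_p\,q^3(\log d)^{3/2}d^{-1/2}.
\]
Hence $q=\Omega(d^{1/6}/\sqrt{\log d})$. \qed

\end{document}
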